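# A LUSIN-TYPE HOFFMAN BOUND FOR MONOTONE AND LIPSCHITZ MAPS VIA TRANSPORT DUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoffman's bound says that a point which nearly satisfies a consistent linear system can be repaired at a cost proportional to its residual. We seek such a bound when the unknown is a Sobolev map $u$ on a convex domain in $\mathbf R^n$ and the constraint is a convex quadratic matrix inequality on $Du$. The main cases are monotonicity and a Lipschitz bound between Euclidean spaces. We prove a linear bound in the sense of Lusin: the corresponding two-point inequality holds with slack $\alpha>0$ outside a set of measure at most $\mu_n/\alpha$ times the $L^1$ norm of the residual, where $\mu_n$ depends only on $n$. Consequently, $u$ agrees with an $(L+\varepsilon)$-Lipschitz map outside a set of measure at most $c_n\varepsilon^{-1}\int[\|Du\|-L]_+$, which is optimal up to the constant. We also obtain a one-sided Korn inequality for uniformly bounded vector fields on a bounded convex domain. For $1\le p,r<\infty$, the $L^r$ distance to the monotone maps is controlled by the power $p/(p+r)$ of the $L^p$ norm of the negative part of the symmetric gradient. Examples on a box show that this exponent is optimal for $r\in\{1,\dots,n-1\}$, and that no linear bound in these norms holds when $n\ge2$.

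**Key words.** error bound, Fenchel duality, monotone map, Lipschitz truncation, Korn's inequality, semidefinite constraint, optimal transport

**AMS subject classifications.** 90C48, 90C31, 46E35, 47H05, 49Q22

## 1. Introduction.

Hoffman [13] proved that the distance to the solution set of a consistent system of linear inequalities is at most a constant times the residual. Burke and Tseng [3] studied this bound for inclusions

$$Ax-a\in K,$$

where $A:X\to Y$ is a linear operator between normed spaces and $K$ is a closed convex cone or set. They allowed the distance to be measured by functions other than the norm, and they reduced the bound to a duality relation together with an estimate on dual solutions. For cones, they obtained a finite constant when $Y$ is finite-dimensional and either $K$ is polyhedral or $\operatorname{ran}(A)+K=Y$. They singled out the positive semidefinite cone as a case of interest. For that cone, still in finite dimensions, Sturm [23] showed that Hölder bounds take the place of the linear one (see also [15], [21]).

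What remains of Hoffman's bound when the constraint is semidefinite and $Y$ is infinite-dimensional? Two basic instances are the constraints

$$Du(x)+Du(x)^T\succeq0 \tag{1}$$

and

$$\|Du(x)\|\le L \tag{2}$$

on a map $u$ defined on a convex domain $\Omega\subset\mathbf R^n$. They say that $u$ is monotone and that $u$ is $L$-Lipschitz, respectively. A residual that is small in $L^\infty$ is easily removed, by adding a multiple of the identity in (1) and by rescaling in (2). A residual that is small only in $L^p$, $p<\infty$, is harder to handle. It can concentrate on a thin set, and a thin set can be crossed by segments joining a great many pairs of points.

For (2), the classical repair is the Lipschitz truncation of Liu [14] and Acerbi and Fusco [1]; see also Zhang [24]. It changes $u$ on a small set, but it multiplies the Lipschitz constant by a dimensional factor. Müller [19] removed this factor asymptotically. If the distance from $Du_j$ to a compact convex set tends to zero in $L^1(\mathbf R^n)$, then, after changes on sets of vanishing measure, it tends to zero uniformly.

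For (1), Korn's inequality and its pointwise versions (see [2]) require control of the whole symmetric gradient, whereas the residual controls only its negative part. Cavalletti and Westdickenberg [4] described the polar of the cone of monotone maps by matrix-valued measures, which is the description dual to an $L^\infty$ residual. Ferreira Pinto [8] proved a linear $L^2$ error bound for coordinatewise increasing scalar functions on a cube. For vector-valued Lipschitz maps, the mass balance property behind localization arguments fails in general, as Ciosmak [5] showed.

In this paper we treat (1) and (2) together. Call a quadratic form $Q$ on $\mathbf R^n\times\mathbf R^m$ *admissible* if $Q(0,\eta)\le0$ for all $\eta$, that is, if $Q$ is concave in its second argument. We consider the convex constraint

$$Q(\xi,Du(x)\xi)\ge0\qquad\forall\xi\in\mathbf R^n. \tag{3}$$

The forms $\langle\xi,\eta\rangle$ and $L^2|\xi|^2-|\eta|^2$ give (1) and (2).

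We make three contributions.

1. We prove a linear error bound for (3) in which the cost of repair is the measure of a discarded set, at a prescribed slack (Theorem 1). Its constant is independent of $Q$, of $m$, and of the convex domain. A one-sided version of Hajłasz's pointwise description [11] of Sobolev functions follows (Theorem 2).
2. For (2), we obtain Lipschitz truncation with the optimal dependence on the loss in the Lipschitz constant (Theorem 7).
3. For (1), we prove a Hölder error bound in $L^r$ for bounded fields on bounded convex domains (Theorem 8). We show that its exponent is optimal for $r=1,\dots,n-1$, and that the linear bound in norm is false for $n\ge2$ and every finite $p$ (Theorem 9).

As in [3], the proof consists of a duality relation and an estimate on the dual solution. The dual solution is a measure on pairs of points that violate the two-point form of (3). We must show that the segments joining these pairs cannot concentrate. In $\mathbf R^n$ they may cross. The new step is to lift them to $\mathbf R^{n+1}$, using the optimal primal variable as a height. The lifted segments are projections of null segments of a single quadratic form. This prevents both crossing and focusing, at all length scales at once.

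Several ingredients have precedents. Matchings of violating pairs are standard in monotonicity testing [9]. Ghoussoub and Moameni [10] used a symmetric transport problem to study nonmonotone vector fields. Jacobian estimates along transport segments go back to McCann [17] (see also [22]), and our Lipschitz charts are in the spirit of [18].

We write $|\cdot|$ for the Euclidean norm of a vector and for the Lebesgue measure of a set, $\|\cdot\|$ for the operator norm of a matrix, $\|\cdot\|_p$ for the $L^p$ norm, and $[t]_+=\max(t,0)$. A map $w$ is *monotone* on a set if $\langle w(x)-w(y),x-y\rangle\ge0$ for all $x,y$ in that set. Sobolev maps are identified with Borel representatives. We use Rademacher's theorem, the area formula, and Kirszbraun's theorem that a Lipschitz map from a subset of one Euclidean space to another extends with the same constant; see [7].

## 2. A Hoffman bound for differential inclusions.

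Given an admissible form $Q$ and a map $u$, define the *residual* $g$ and, for $x\ne y$, the *violation* $\kappa$ by

$$g(x):=\max_{|\xi|=1}\,[-Q(\xi,Du(x)\xi)]_+,\qquad \kappa(x,y):=-\frac{Q(x-y,u(x)-u(y))}{|x-y|^2}.$$

Our main result bounds the violation in terms of the residual.

**THEOREM 1.** *Let $\Omega\subset\mathbf R^n$ be open and convex, let $Q$ be admissible, and let $u\in W^{1,1}_{\rm loc}(\Omega;\mathbf R^m)$. For every $\alpha>0$ there is a measurable set $E\subset\Omega$ such that*

$$|E|\le\frac{\mu_n}{\alpha}\int_\Omega g,\qquad \mu_n:=4+8n\,2^{n/2},$$

*and*

$$Q(x-y,u(x)-u(y))\ge-\alpha|x-y|^2\qquad\forall x,y\in\Omega\setminus E.$$

Most of the work concerns the following *regular case*. The domain is a compact convex set $C$, the map $u$ is smooth near $C$, and

$$Q\big(0,\ (1-t)u(x)+tu(y)-(1-t')u(x')-t'u(y')\big)<0 \tag{4}$$

whenever $(1-t)\delta_x+t\delta_y$ and $(1-t')\delta_{x'}+t'\delta_{y'}$ are different probability measures on $C$. Condition (4) serves only to break ties.

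In the regular case $g$ is continuous. Write $z_t=(1-t)x+ty$. Since $u(y)-u(x)=\int_0^1Du(z_t)(y-x)\,dt$, Jensen's inequality gives

$$\kappa(x,y)\le\int_0^1g(z_t)\,dt. \tag{5}$$

Put $\lambda:=\alpha/2$ and $G:=\{x\in C:g(x)\le\lambda\}$. By (5) and uniform continuity, there is a $\rho>0$ such that

$$\kappa(x,y)\le\tfrac32\lambda\qquad\text{whenever }x,y\in G,\ 0<|x-y|\le\rho. \tag{6}$$

We will find a Lipschitz function $h:G\to[\lambda,\infty)$ with

$$\kappa(x,y)\le h(x)+h(y)\qquad\text{for all distinct }x,y\in G, \tag{7}$$

and a nonnegative measure $\pi$ on the contact set

$$\Gamma:=\{(x,y)\in G\times G:\ x\ne y,\ \kappa(x,y)=h(x)+h(y)\},$$

which is compact by (6). They will satisfy two relations. The first is the duality relation

$$|\{h>\lambda\}|\le\pi(\Gamma). \tag{8}$$

The second says that the lifted segments do not concentrate. With $h_t=(1-t)h(x)+th(y)$, every Borel function $\varphi\ge0$ on $\mathbf R^{n+1}$ satisfies

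$$\int_\Gamma\int_0^1\varphi(z_t,h_t)\Big((1-t)h(x)^{1/n}+t\,h(y)^{1/n}\Big)^n dt\,d\pi\le2^{1+n/2}\int_{\mathbf R^{n+1}}\varphi. \tag{9}$$

We construct $h$ and $\pi$ in §3 and prove (9) in §4. Here we deduce the theorem from these relations.

*Proof of Theorem 1.* First, consider the regular case. For $(x,y)\in\Gamma$ and $t\in[0,1]$, put

$$a=h(x)/\lambda,\quad b=h(y)/\lambda,\quad s=h_t/\lambda,\quad M=(1-t)a^{1/n}+tb^{1/n}.$$

Since $a,b\ge1$ and $s\le a+b$, we have

$$M^n\ge M\ge s(a+b)^{1/n-1}\ge\frac{s^{1+1/n}}{a+b}.$$

Take $\varphi(z,\sigma)=g(z)(\sigma/\lambda)^{-1-1/n}$ on $C\times[\lambda,\infty)$, and $\varphi=0$ elsewhere. By (5), the inner integral in (9) is at least

$$\frac{\lambda}{a+b}\int_0^1g(z_t)\,dt\ge\frac{\lambda\,\kappa(x,y)}{a+b}=\lambda^2.$$

Also $\int\varphi=n\lambda\int_Cg$. Hence $\pi(\Gamma)\le2n2^{n/2}\lambda^{-1}\int_Cg$. Let $E=(C\setminus G)\cup\{h>\lambda\}$. By (7), $\kappa\le\alpha$ for pairs outside $E$. By (8) and Chebyshev's inequality,

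$$|E|\le\frac{1+2n2^{n/2}}{\lambda}\int_Cg=\frac{\mu_n}{2\alpha}\int_Cg. \tag{10}$$

Second, consider the general case, where we may assume $g\in L^1(\Omega)$. Exhaust $\Omega$ by increasing compact convex sets $C_j$. Let $u_j$ be mollifications of $u$, defined near $C_j$, with $u_j\to u$ almost everywhere. By Jensen's inequality, the residual of $u_j$ is at most the corresponding mollification of $g$.

Let $\Theta(x)$ be the vector of all monomials in $x$ of degree at most three. Replace $u_j$ by $(u_j,\varepsilon_j\Theta)$ and $Q$ by $Q(\xi,\eta)-|\theta|^2$. Every function on at most four points is interpolated by a cubic polynomial, so the new data satisfy (4). Their violation is at least that of $u_j$. For small $\varepsilon_j>0$, their residual has integral at most $\|g\|_1+1/j$ over $C_j$. Thus (10) gives sets $E_j\subset C_j$ with

$$|E_j|\le\frac{\mu_n}{2\alpha}\big(\|g\|_1+1/j\big)$$

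such that the violation of $u_j$ is at most $\alpha$ on $C_j\setminus E_j$.

Pass to a subsequence along which $1_{E_j}\to\chi$ weakly* in $L^\infty(\Omega)$, and let $E=\{\chi\ge1/2\}$. Then $|E|\le2\int\chi\le\mu_n\|g\|_1/\alpha$. Let $F$ be any bounded measurable set of pairs in $(\Omega\setminus E)^2$ on which $\kappa>\alpha$. For almost every $(x,y)\in F$, one of $x,y$ lies in $E_j$ for each large $j$. Fatou's lemma gives

$$|F|\le\lim_j\int_F\big(1_{E_j}(x)+1_{E_j}(y)\big)\,dx\,dy=\int_F\big(\chi(x)+\chi(y)\big)\,dx\,dy.$$

The last integrand is less than $1$, so $|F|=0$.

The required inequality therefore holds for almost all pairs outside $E$. It is a closed condition on the two points $(x,u(x))$ and $(y,u(y))$. Hence it holds whenever both lie in the support of the image of Lebesgue measure on $\Omega\setminus E$ under $x\mapsto(x,u(x))$. The remaining $x$ form a null set, which we add to $E$. $\square$

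Applying Theorem 1 at all levels, we obtain a two-sided estimate in $L^p$.

**THEOREM 2.** *Let $\Omega$, $Q$, and $u$ be as in Theorem 1, and let $1<p<\infty$. Let $N_p(u)$ be the infimum of $\|f\|_p$ over all $f\ge0$ such that*

$$Q(x-y,u(x)-u(y))\ge-\big(f(x)+f(y)\big)|x-y|^2 \tag{11}$$

*for all $x,y$ outside a null set. Then*

$$\tfrac12\|g\|_p\le N_p(u)\le4\Big(\frac{\mu_n}{1-2^{1-p}}\Big)^{1/p}\|g\|_p.$$

*Proof.* For each integer $i$, apply Theorem 1 to the form $Q+2^i|\xi|^2$ with $\alpha=2^i$. We get a set $E_i$ with $|E_i|\le\mu_n2^{-i}\int[g-2^i]_+$, outside of which $\kappa\le2^{i+1}$. Put $f=\sup_i2^{i+2}1_{E_i}$. If $2^{i+1}<\kappa(x,y)\le2^{i+2}$, then $x$ or $y$ lies in $E_i$. Thus (11) holds. Moreover,

$$\int f^p\le4^p\sum_i2^{ip}|E_i|\le4^p\mu_n\int g\sum_{2^i<g}2^{i(p-1)}\le\frac{4^p\mu_n}{1-2^{1-p}}\int g^p.$$

Conversely, let $f\in L^p$ satisfy (11), and fix $\xi$. As $s\to0$, we have $(u(\cdot+s\xi)-u)/s\to Du\,\xi$ and $f(\cdot+s\xi)\to f$ in $L^1_{\rm loc}$, hence almost everywhere along a sequence. So $Q(\xi,Du\,\xi)\ge-2f|\xi|^2$ almost everywhere. Taking a countable dense set of $\xi$ gives $g\le2f$. $\square$

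*Remarks.*

1. In case (1), $N_p$ is a positively homogeneous convex function of $u$ that vanishes exactly when $u$ is monotone outside a null set. Also, $\|g\|_p$ is the $L^p$ distance from $(Du+Du^T)/2$ to the cone of positive semidefinite matrix fields.

2. Replacing $Du$ by $Du-a$ in (3), for a constant matrix $a$, amounts to changing $Q$ to another admissible form. So the constants are uniform over constant right-hand sides.

3. Inequality (5) suggests taking for $f(x)$ the largest average of $g$ over segments ending at $x$. For $n\ge2$, this maximal operator is unbounded on every $L^p$ with $p<\infty$, because of Nikodym sets [20]. Thus Theorem 2 does not follow from a maximal inequality for segments.

4. Admissibility cannot be dropped. For $n=m=1$, $Q=\eta^2-\xi^2$, and $u(x)=|x|$, the residual vanishes almost everywhere, but $\kappa(x,-x)=1$ for all $x\neq0$.

## 3. Establishing the duality relation.

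In this section and the next we work in the regular case. We may assume that $G$ is nonempty.

**LEMMA 3.** *There exist a Lipschitz function $h:G\to[\lambda,\infty)$ satisfying* (7) *and a nonnegative measure $\pi$ on $\Gamma$ satisfying* (8)*, such that both marginals of $\pi$ are at most Lebesgue measure.*

*Proof.* Let $\kappa_0=[\kappa-2\lambda]_+$ off the diagonal of $G\times G$, and $\kappa_0=0$ on it. By (6), $\kappa_0$ vanishes near the diagonal. It is therefore a symmetric Lipschitz function on the compact set $G\times G$. Consider the linear program

$$\text{minimize }\int_G\phi\quad\text{subject to}\quad\phi\ge0,\quad\phi(x)+\phi(y)\ge\kappa_0(x,y)\quad\forall x,y\in G,$$

over continuous functions $\phi$ on $G$.

First, we show that it has a Lipschitz solution. Define

$$T\phi(x)=\max_{y\in G}\,[\kappa_0(x,y)-\phi(y)]_+.$$

For feasible $\phi$, the functions $\phi_1=T\phi$ and $\phi_2=T\phi_1$ are both at most $\phi$, and $\phi_1(x)+\phi_2(y)\ge\kappa_0(x,y)$. By the symmetry of $\kappa_0$, their average is feasible. Its maximum and its Lipschitz constant are bounded by those of $\kappa_0$. The Arzelà–Ascoli theorem now gives a Lipschitz minimizer $\phi$.

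Second, large constants are strictly feasible. By the Lagrange multiplier form of Fenchel duality [16, Chap. 8], there are nonnegative measures $\pi_0$ on $G\times G$ and $\nu$ on $G$ with the following properties:

- the two marginals of $\pi_0$ and the measure $\nu$ add up to Lebesgue measure on $G$;
- $\pi_0$ is concentrated on $\{\phi(x)+\phi(y)=\kappa_0(x,y)\}$;
- $\nu$ is concentrated on $\{\phi=0\}$.

Put $h=\lambda+\phi$, so that (7) holds. Let $\pi_1$ be the sum of $\pi_0$ and its image under $(x,y)\mapsto(y,x)$. Each marginal of $\pi_1$ is at most Lebesgue measure, with equality on $\{\phi>0\}$. For $\pi_1$-almost every pair with $\phi(x)>0$, we have $\kappa_0(x,y)=\phi(x)+\phi(y)>0$, so the pair lies in $\Gamma$. The restriction $\pi$ of $\pi_1$ to $\Gamma$ therefore satisfies (8). $\square$

## 4. Bounding the dual measure.

We now prove (9). For $W=(\xi,s,\eta,\xi^*,s^*)$ in $\mathbf R^n\times\mathbf R\times\mathbf R^m\times\mathbf R^n\times\mathbf R$, define

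$$\hat Q(W):=Q(\xi,\eta)+\langle\xi,\xi^*\rangle+ss^*,\qquad PW:=(\xi,s).$$

Let $B$ be the symmetric bilinear form with $B(W,W)=\hat Q(W)$. Since $Q$ is admissible, there is a constant $c$ such that

$$\hat Q(W)\le c\,|PW|\,|W|. \tag{12}$$

Lift $G$ by the Lipschitz map

$$\Lambda(x):=\big(x,\ h(x),\ u(x),\ 2h(x)x,\ -|x|^2\big).$$

The identity

$$2\langle x-y,h(x)x-h(y)y\rangle-\big(h(x)-h(y)\big)\big(|x|^2-|y|^2\big)=\big(h(x)+h(y)\big)|x-y|^2$$

shows that, for distinct $x,y\in G$,

$$\hat Q\big(\Lambda(x)-\Lambda(y)\big)=\big(h(x)+h(y)-\kappa(x,y)\big)|x-y|^2. \tag{13}$$

This quantity is nonnegative, and it vanishes on $\Gamma$. By (6), it is at least $\frac\lambda2|x-y|^2$ when $|x-y|\le\rho$.

For $(x,y)\in\Gamma$, write

$$X=\Lambda(x),\qquad Y=\Lambda(y),\qquad Z_t=(1-t)X+tY,\qquad\Phi(x,y,t)=PZ_t=(z_t,h_t).$$

Use primes for a second pair in $\Gamma$. Since $\hat Q(X-Y)=\hat Q(X'-Y')=0$, expansion gives

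$$\begin{aligned}\hat Q(Z_t-Z'_{t'})={}&(1-t)(1-t')\hat Q(X-X')+tt'\hat Q(Y-Y')\\&+(1-t)t'\hat Q(X-Y')+t(1-t')\hat Q(Y-X').\end{aligned} \tag{14}$$

All four terms are nonnegative for $t,t'\in[0,1]$. We first use this to show that the lifted segments do not cross.

**LEMMA 4.** (a) *The map $\Phi$ is at most two-to-one on $\Gamma\times(0,1)$.*

(b) *The set $\Gamma$ is a finite disjoint union of bi-Lipschitz images of bounded Borel subsets of $\mathbf R^n$.*

*Proof.* (a) If $\Phi(x,y,t)=\Phi(x',y',t')$, then $\hat Q(Z_t-Z'_{t'})$ equals the left-hand side of (4). It is nonnegative by (14), so the two probability measures in (4) coincide. Hence $(x',y',t')$ is either $(x,y,t)$ or $(y,x,1-t)$.

(b) Fix $(x_0,y_0)\in\Gamma$, and let

$$H=\{(z,s)\in\mathbf R^{n+1}:\ \langle z-\tfrac12(x_0+y_0),\,y_0-x_0\rangle=0\}.$$

For $(x,y)\in\Gamma$ near $(x_0,y_0)$, the segment $\Phi(x,y,\cdot)$ meets $H$ at a time $\tau\in[1/3,2/3]$. The time $\tau$, the point $Z_\tau$, and the intersection point $\zeta=PZ_\tau$ are Lipschitz functions of $(x,y)$. For two pairs in a sufficiently small neighborhood, (14) and (12) give

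$$\frac\lambda{18}\big(|x-x'|^2+|y-y'|^2\big)\le\hat Q(Z_\tau-Z'_{\tau'})\le c'\,|\zeta-\zeta'|\,\big(|x-x'|+|y-y'|\big).$$

So $(x,y)\mapsto\zeta$ is bi-Lipschitz from this neighborhood into the $n$-dimensional space $H$. The compactness of $\Gamma$ completes the proof. $\square$

Fix one piece of $\Gamma$, parametrized by $\zeta\in S\subset\mathbf R^n$. Regard $X$ and $Y$ as functions of $\zeta$, and extend them to Lipschitz maps on $\mathbf R^n$. Almost every $\zeta\in S$ is a density point of $S$ at which both maps are differentiable. At such a point put

$$U=DX(\zeta),\qquad V=DY(\zeta),\qquad N=Y(\zeta)-X(\zeta).$$

Let $U_1$ and $V_1$ be the first $n$ rows of $U$ and $V$; these are the derivatives of $x$ and $y$. The Jacobian determinant of $\Phi$ in the variables $(\zeta,t)$ is

$$j(t)=\det\big[\,P((1-t)U+tV),\ PN\,\big].$$

The next lemma shows that the lifted segments do not focus.

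**LEMMA 5.** *At such a point $\zeta$, let $d=\min(|\det U_1|,|\det V_1|)$. Then*

$$|j(t)|\ge2^{-n/2}\,d\,\Big((1-t)h(x)^{1/n}+t\,h(y)^{1/n}\Big)^n\qquad\forall t\in[0,1].$$

*Proof.* We may assume $d>0$. Since $\zeta$ is a density point, for each $\omega\in\mathbf R^n$ there are points $\zeta_\varepsilon=\zeta+\varepsilon\omega+o(\varepsilon)$ in $S$ as $\varepsilon\downarrow0$.

First, we record three properties of $U$ and $V$. We have $\hat Q(X(\zeta_\varepsilon)-Y(\zeta))\ge0$ and $\hat Q(N)=0$. Expanding to first order for $\pm\omega$, and doing the same with $X$ and $Y$ exchanged, we find

$$B(U\omega,N)=B(V\omega,N)=0. \tag{15}$$

Apply (13) and (5) to $x(\zeta_\varepsilon)$ and $x(\zeta)$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. Since $2h-g\ge h$ on $G$, we obtain the first of the inequalities

$$\hat Q(U\omega)\ge h(x)|U_1\omega|^2,\qquad\hat Q(V\omega)\ge h(y)|V_1\omega|^2, \tag{16}$$

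and the second follows in the same way.

The third property is that the bilinear form $\beta(\omega,\omega'):=B(U\omega,V\omega')$ is symmetric and positive semidefinite. For any cyclically indexed finite family of pairs in $\Gamma$,

$$2\sum_iB(X_i-X(\zeta),Y_i-Y_{i+1})=\sum_i\hat Q(X_i-Y_{i+1})-\sum_i\hat Q(X_i-Y_i)\ge0.$$

Taking parameters $\zeta+\varepsilon\omega_i+o(\varepsilon)$, we get $\sum_i\beta(\omega_i,\omega_i-\omega_{i+1})\ge0$ for all cycles $(\omega_i)$. The cycle $(\omega,0)$ gives $\beta(\omega,\omega)\ge0$. Fine polygons inscribed in the curve $\theta\mapsto\omega\cos\theta+\omega'\sin\theta$ give, in the limit, $\beta(\omega',\omega)-\beta(\omega,\omega')\ge0$. Exchanging $\omega$ and $\omega'$ proves symmetry.

Second, we estimate $j$ at the endpoints. Choose $\omega$ with $U_1\omega=y-x$, and let $W=U\omega-N$. The $\xi$-component of $W$ is zero. Its $s^*$-component is

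$$-2\langle x,y-x\rangle+|y|^2-|x|^2=|y-x|^2.$$

Let $\sigma$ be its $s$-component. By admissibility, (15), and (16),

$$\sigma|y-x|^2\ge\hat Q(W)=\hat Q(U\omega)\ge h(x)|y-x|^2.$$

Subtracting $PU\omega$ from the last column of the matrix defining $j(0)$ turns that column into $(0,-\sigma)$. Thus $|j(0)|=\sigma|\det U_1|$. The other endpoint is symmetric, so

$$|j(0)|\ge d\,h(x),\qquad|j(1)|\ge d\,h(y). \tag{17}$$

Third, we claim that $\det[P(zU+V),PN]\ne0$ for every complex $z$ with $\operatorname{Re}z>0$. Otherwise there are $\omega\in\mathbf C^n$ and $\tau\in\mathbf C$, not both zero, such that $W=zU\omega+V\omega+\tau N$ satisfies $PW=0$. Since $PN\ne0$, we have $\omega\ne0$. Extend $B$ and $\beta$ complex bilinearly. By (12),

$$B(W,\bar W)=\hat Q(\operatorname{Re}W)+\hat Q(\operatorname{Im}W)\le0.$$

On the other hand, $\beta(\omega,\bar\omega)$ is real and nonnegative. So (15) and (16) give

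$$B(W,\bar W)=|z|^2B(U\omega,U\bar\omega)+B(V\omega,V\bar\omega)+2(\operatorname{Re}z)\beta(\omega,\bar\omega)>0.$$

This contradiction proves the claim.

The determinant in the claim is a polynomial in $z$ of degree $n$ with leading coefficient $j(0)$. Write its roots as $-\nu_1,\dots,-\nu_n$, so that $\operatorname{Re}\nu_i\ge0$. By homogeneity,

$$j(t)=j(0)\prod_{i=1}^n(1-t+t\nu_i).$$

Each factor satisfies $|1-t+t\nu_i|\ge2^{-1/2}(1-t+t|\nu_i|)$. The superadditivity of the geometric mean now yields

$$|j(t)|^{1/n}\ge2^{-1/2}\big((1-t)|j(0)|^{1/n}+t|j(1)|^{1/n}\big).$$

Together with (17), this proves the lemma. $\square$

The following lemma completes the proof of Theorem 1.

**LEMMA 6.** *The function $h$ and the measure $\pi$ of Lemma 3 satisfy* (9).

*Proof.* On each piece of $\Gamma$, regard $\pi$ as a measure on the parameter set $S$. For compact $S'\subset S$, the marginal bound and the area formula give

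$$\pi(S')\le|x(S')|\le\int_{S'}|\det U_1|\,d\zeta.$$

The same holds with $y$ and $V_1$. Thus $\pi$ has a density on $S$ that is at most $d$. By Lemma 5, the contribution of this piece to the left-hand side of (9) is at most

$$2^{n/2}\int_S\int_0^1\varphi(\Phi)\,|j(t)|\,dt\,d\zeta.$$

Sum over the pieces. By the area formula and Lemma 4(a), the sum is at most $2^{n/2}\cdot2\int\varphi$. $\square$

## 5. Repairing the map: Lipschitz case.

We now specialize to (2). The residual of $L^2|\xi|^2-|\eta|^2$ grows quadratically in $Du$. To obtain a bound with linear growth, we first remove very large gradients by the classical truncation.

**THEOREM 7.** *There is a constant $c_n$, depending only on $n$, with the following property. Let $\Omega\subset\mathbf R^n$ be open and convex, let $u\in W^{1,1}_{\rm loc}(\Omega;\mathbf R^m)$, and let $L\ge0$ and $\varepsilon>0$. Then there is an $(L+\varepsilon)$-Lipschitz map $w:\mathbf R^n\to\mathbf R^m$ such that*

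$$|\{x\in\Omega:u(x)\ne w(x)\}|\le\frac{c_n}{\varepsilon}\int_\Omega[\|Du\|-L]_+. \tag{18}$$

*Proof.* Put $L'=L+\varepsilon$ and $f=[\|Du\|-L]_+$. We may assume $f\in L^1(\Omega)$. Below, $c$ denotes constants depending only on $n$.

The balls of the metric space $\Omega$ are convex. Lebesgue measure is therefore doubling on $\Omega$, and the $L^1$ Poincaré inequality holds on these balls, both with constants depending only on $n$. Let $M$ be the associated centered maximal operator. It is of weak type $(1,1)$, and outside a null set

$$|u(x)-u(y)|\le c\,|x-y|\,\big(M\|Du\|(x)+M\|Du\|(y)\big).$$

This is [12, Thm. 3.2], applied to $\langle u,e\rangle$ for a countable dense set of unit vectors $e$.

Since $M\|Du\|\le L+Mf$, there is a set $E_0$ with $|E_0|\le c\|f\|_1/L'$ outside of which $u$ is $cL'$-Lipschitz. Let $u_1$ be a Kirszbraun extension of this restriction. Then $Du_1=Du$ almost everywhere on $\Omega\setminus E_0$. Hence the residual of $u_1$ for $Q=L^2|\xi|^2-|\eta|^2$ satisfies

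$$\int_\Omega[\|Du_1\|^2-L^2]_+\le cL'\|f\|_1+cL'^2|E_0|\le cL'\|f\|_1.$$

Apply Theorem 1 to $u_1$ with $\alpha=L'^2-L^2\ge\varepsilon L'$. It shows that $u_1$ is $L'$-Lipschitz on $\Omega\setminus E$, where $|E|\le c\|f\|_1/\varepsilon$. Extend this restriction by Kirszbraun's theorem. The resulting map agrees with $u$ outside $E_0\cup E$. $\square$

*Remarks.*

1. The bound (18) is optimal up to $c_n$, for every $L$ and $\varepsilon$. Take $\Omega=(-1,1)^n$, $0<\ell<1/2$, and
$$u(x)=Lx_1+2\ell\varepsilon\min(1,2[x_1]_+/\ell).$$
If $-\ell<x_1<0$, an $(L+\varepsilon)$-Lipschitz function cannot agree with $u$ at both $x$ and $x+\frac32\ell e_1$. So the left-hand side of (18) is at least $2^{n-1}\ell=(2\varepsilon)^{-1}\int_\Omega[\|Du\|-L]_+$.

2. When $\varepsilon$ exceeds a sufficiently large dimensional multiple of $L$, (18) is the classical truncation lemma [1], [14], [24]. Its new content lies in the range of small $\varepsilon/L$. Müller's theorem [19] covers all compact convex sets of matrices. For balls of the operator norm, Theorem 7 supplies the optimal rate in that theorem, with a constant independent of the target dimension.

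## 6. Repairing the map: Monotone case.

In this section $m=n$ and $Q(\xi,\eta)=\langle\xi,\eta\rangle$. The residual is then

$$g=\Big[-\lambda_{\min}\Big(\frac{Du+Du^T}{2}\Big)\Big]_+.$$

The domain $\Omega$ is bounded, and $L^p$ norms are taken with respect to the normalized measure $dx/|\Omega|$. We write $\operatorname{dist}_r(u\mid\mathcal M)$ for the $L^r$ distance from $u$ to the set $\mathcal M$ of monotone maps on $\Omega$.

**THEOREM 8.** *Let $\Omega\subset\mathbf R^n$ be a bounded open convex set of diameter $\Delta$, and let $u\in W^{1,1}_{\rm loc}(\Omega;\mathbf R^n)$ be bounded. For $1\le p,r<\infty$,*

$$\operatorname{dist}_r(u\mid\mathcal M)\le2\big(1+\mu_n^{1/r}\big)\,\|u\|_\infty^{1-\theta}\,\big(\Delta\|g\|_p\big)^\theta,\qquad\theta=\frac{p}{p+r}. \tag{19}$$

*Proof.* We may assume that $\|g\|_p<\infty$, $\|u\|_\infty>0$, and $|u|\le\|u\|_\infty$ everywhere. Fix $x_0\in\Omega$ and $\alpha>0$. Apply Theorem 1 to $Q+\alpha|\xi|^2$, whose residual is $[g-\alpha]_+\le\alpha^{1-p}g^p$. It follows that $u(x)+2\alpha(x-x_0)$ is monotone outside a set $E$ with

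$$|E|/|\Omega|\le\mu_n(\|g\|_p/\alpha)^p.$$

By the Debrunner–Flor theorem [6], a monotone map from a subset of $\mathbf R^n$ into a compact convex set extends to a monotone map from $\mathbf R^n$ into the same set. We thus obtain an extension $w$ with $|w|\le\|u\|_\infty+2\alpha\Delta$. Then $|u-w|\le2\alpha\Delta+2\|u\|_\infty1_E$, and so

$$\|u-w\|_r\le2\alpha\Delta+2\mu_n^{1/r}\|u\|_\infty(\|g\|_p/\alpha)^{p/r}.$$

Choose $\alpha\Delta=\|u\|_\infty^{1-\theta}(\Delta\|g\|_p)^\theta$, or let $\alpha\to0$ if $\|g\|_p=0$. $\square$

In view of Theorem 2, one might expect (19) to hold with $\theta=1$. It does not. The violation $\kappa$ involves only straight segments, whereas the distance in norm is also affected by curves, and curves can focus.

**THEOREM 9.** *Let $n\ge2$, $\Omega=(-1,1)\times(0,1)^{n-1}$, and $1\le p,r<\infty$. Put $\ell=\min(\lfloor r\rfloor,n-1)$. If $\theta>p/(p+\ell)$, there is no constant $c$ such that*

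$$\operatorname{dist}_r(u\mid\mathcal M)\le c\,\|g\|_p^\theta$$

*for all smooth $u$ on $\overline\Omega$ with $\|u\|_\infty\le1$. In particular, the linear bound fails, and the exponent in* (19) *is optimal for $r\in\{1,\dots,n-1\}$.*

*Proof.* Let $k$ be large, and put $\delta=e^{-k}$ and $\beta=k^{-2}$. Below, $c$ and $c'$ denote positive constants independent of $k$. On $\Omega$, introduce the functions

$$t=kx_1,\qquad y_i=\tfrac12+x_{i+1}/\delta,\qquad\zeta_i=\log(y_i/\cosh t),\qquad i=1,\dots,\ell.$$

First, we construct the field. Let $\phi''(t)=-2/\cosh^3t$, with $\phi(0)=\phi'(0)=0$. For a scalar $y>0$ and $\zeta=\log(y/\cosh t)$, define

$$a(t,y)=-\phi'(t)y-(2\zeta+1)\tanh t-t,\qquad b(t,y)=\phi(t)-1/y.$$

Differentiation gives

$$a_t=\tanh^2t+\frac{2(e^\zeta-1-\zeta)}{\cosh^2t},\qquad a_y+b_t=-\frac{2\tanh t}{y},\qquad b_y=\frac1{y^2}. \tag{20}$$

Choose a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $0\le\sigma'\le2$. Choose a smooth $\psi:\mathbf R^\ell\to[0,1]$ that equals $1$ on the unit ball, vanishes outside the ball of radius $2$, and satisfies $|\nabla\psi|\le2$. Writing now $\zeta=(\zeta_1,\dots,\zeta_\ell)$, define the components of $u$ by

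$$u_1=k\delta\Big(\sum_{i=1}^\ell a(t,y_i)+\beta^2t-\beta\sigma(t)\psi(\zeta)\Big),\qquad u_{i+1}=b(t,y_i)\quad(1\le i\le\ell),$$

and set the remaining components to zero. Since $|\phi'|\le c$, $|\zeta|\le ck$, and $1/2\le y_i\le2/\delta$, we have $\|u\|_\infty\le ck$.

For a vector $\dot x$, let $\dot t$ and $\dot\zeta$ be the derivatives of $t$ and $\zeta$ in the direction $\dot x$. By (20),

$$\begin{aligned}\delta^{-1}\langle\dot x,Du\,\dot x\rangle={}&|\dot\zeta|^2-\beta\sigma\langle\nabla\psi,\dot\zeta\rangle\dot t+\beta^2\dot t^2\\&+\frac{2\dot t^2}{\cosh^2t}\sum_{i=1}^\ell(e^{\zeta_i}-1-\zeta_i)-\beta\sigma'\psi\,\dot t^2.\end{aligned} \tag{21}$$

The first three terms have a nonnegative sum, and the fourth term is nonnegative. Since $\dot t=k\dot x_1$, it follows that $g\le\delta\sigma'(t)\psi(\zeta)$. This function is at most $2\delta$, and it vanishes unless $x_2,\dots,x_{\ell+1}\le c\delta$. Hence

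$$\|g\|_p\le c\,\delta^{1+\ell/p}. \tag{22}$$

Second, we bound the distance from below. Consider the curves $t\mapsto\gamma(t)$, $|t|<k$, along which

$$\zeta\in[0,\beta]^\ell\qquad\text{and}\qquad x'=(x_{\ell+2},\dots,x_n)\in[\tfrac14,\tfrac34]^{n-1-\ell}$$

are constant. Explicitly, $\gamma_1=t/k$ and $\gamma_{i+1}=\delta(e^{\zeta_i}\cosh t-\frac12)$. These curves lie in $\Omega$ for large $k$. Choose a smooth $\chi:(-k,k)\to[0,1]$ with compact support, equal to $1$ on $[1-k,k-1]$, and with $|\chi'|\le2$. Define the linear functional

$$I(w)=-\int\big\langle(\chi\gamma')',w(\gamma)\big\rangle\,dt\,d\zeta\,dx'.$$

Put $\omega(t)=\delta\cosh t$. Then $|\gamma''|\le c\omega$ and $|\gamma'|\le c$. Also $\omega\ge1/(2e)$ wherever $\chi'\ne0$. Thus $|(\chi\gamma')'|\le c\omega$. The map $(t,\zeta,x')\mapsto\gamma$ is injective, and its Jacobian is at least $\omega^\ell/k$. Hölder's inequality gives

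$$|I(w)|\le c\,k^{1-1/\ell}\Big(\int\omega^\ell|w(\gamma)|^\ell\,dt\,d\zeta\,dx'\Big)^{1/\ell}\le ck\,\|w\|_\ell. \tag{23}$$

For smooth $w$, integration by parts yields

$$I(w)=\int\chi\,\langle\gamma',Dw(\gamma)\gamma'\rangle\,dt\,d\zeta\,dx'.$$

The functional $I$ is supported in a compact subset of $\Omega$, and mollification preserves monotonicity. So $I(w)\ge0$ for every monotone $w\in L^\ell$.

Along our curves, $\dot t=1$, $\dot\zeta=0$, and $\psi=1$. By (21), for large $k$,

$$\int\chi\,\langle\gamma',Du(\gamma)\gamma'\rangle\,dt\le\delta\big(2k\beta^2+4\ell\beta^2-\beta\big)\le-\tfrac12\delta\beta.$$

Therefore $I(u)\le-c'\delta\beta^{\ell+1}$. Applying (23) to $w-u$ and using $r\ge\ell$, we obtain

$$\operatorname{dist}_r(u\mid\mathcal M)\ge c'\,\delta\,k^{-2\ell-3}. \tag{24}$$

Finally, divide $u$ by $ck$ so that $\|u\|_\infty\le1$. This changes (22) and (24) only by a factor $ck$. Since $\delta=e^{-k}$, the proposed bound can hold as $k\to\infty$ only if $\theta(1+\ell/p)\le1$. $\square$

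*Remarks.*

1. When the distance and the residual are measured in the same norm, the optimal exponent is exactly $1/2$ in $L^1$ for $n\ge2$, and in $L^2$ for $n\ge3$. This is also the exponent in Sturm's bound [23] for linear matrix inequalities of singularity degree one.

2. For $n\ge2$ and $r\notin\{1,\dots,n-1\}$, Theorems 8 and 9 place the optimal exponent between $p/(p+r)$ and $p/(p+\ell)$. We have not determined it. Nor do we know whether the constant in Theorem 1 must grow with $n$.
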